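\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
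\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Products of low-rank perturbations of the identity]{Eigenvalue distribution of products of random low-rank perturbations of the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative Laguerre polynomials are the expected characteristic polynomials of products of random rank-one perturbations of the identity. We find the limiting distribution of the eigenvalues of such products. More generally, we consider
\[
B_n=(I+U_1C_1U_1^*)\cdots(I+U_{c_n}C_{c_n}U_{c_n}^*),
\]
where the $U_j:\C^r\to\C^n$ are independent Haar isometries and $r$ is fixed. The jumps $C_j$ are nonzero deterministic $r\times r$ matrices, not necessarily normal, whose nonzero singular values stay away from $0$ and $\infty$. If $\frac1n\sum_j\delta_{C_j}$ converges to a finite measure $\Pi\neq0$, then the eigenvalue distribution of $B_n$ converges almost surely. We compute the limit from a L\'evy--Khintchine exponent of $\Pi$ in two variables. If $I+C$ is unitary for $\Pi$-almost every $C$, the limit lives on the unit circle. Otherwise, apart from a possible atom at $1$, its support is the closure of an open subset of the plane, on which it has an explicit, positive, real-analytic density. The atom and the density carry all the mass if, for example, $\Pi$ has finite support. For identical rank-one jumps we obtain, in closed form, a planar version of the free multiplicative Poisson distribution.
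\end{abstract}

\maketitle

\section{Laguerre polynomials, matrix products, and eigenvalues}

\subsection{Introduction}
Bercovici and Voiculescu~\cite{BV} described infinitely divisible laws for the free multiplicative convolution on the unit circle and on the positive half-line. In terms of random matrices, the first setting concerns the eigenvalues of products of unitary factors, and the second concerns singular values. Neither describes the eigenvalues of a product of non-unitary factors, which may fill a region of the plane.

The planar counterpart of the free multiplicative normal distribution is known; see Section~\ref{subsec:earlier}. Here we find planar counterparts of the Poisson and compound Poisson distributions. We prove that they are the limiting eigenvalue distributions of unitarily invariant products of order $n$ factors, each differing from the identity by a matrix of bounded rank. The precise assumptions are in Section~\ref{subsec:model}.

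\subsection{Laguerre polynomials and rank-one perturbations}
Let $U_1,\dots,U_c$ be independent and uniformly distributed on the unit sphere of $\C^n$. For $b\in\C\setminus\{-n\}$ put
\begin{equation}\label{eq:rankone}
B_n(b,c)=\Big(I-\frac{n}{b+n}U_1U_1^*\Big)\cdots\Big(I-\frac{n}{b+n}U_cU_c^*\Big).
\end{equation}
The $k$-th exterior power of each factor has expectation $(1-\frac{k}{b+n})I$. Therefore
\[
(b+n)^c\,\E\det(x-B_n(b,c))=(x\partial_x+b)^c(x-1)^n=:L_n^*(x;b,c).
\]
This is the multiplicative Laguerre polynomial of Kabluchko~\cite{K}, who states the identity for real vectors.

For a compactly supported probability measure $\mu$ on $\C$, write $G_\mu(z)=\int(z-x)^{-1}\mu(\dd x)$. If the mean of $\mu$ is nonzero, its $S$-transform is defined near $0$ by
\[
z=\frac{1+g}{g\,S_\mu(g)},\qquad g=zG_\mu(z)-1,\qquad |z|\text{ large}.
\]
It encodes the analytic moments $\int x^k\mu(\dd x)$, which do not determine a measure on the plane.

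Let $b_n/n\to\beta$ and $c_n/n\to\gamma>0$. The zeros of $L_n^*(\cdot;b_n,c_n)$ lie on the unit circle if $\Re b_n=-n/2$. They are positive for large $n$ if $b_n$ is real and $\beta\notin[-1,0]$. In both cases their distribution converges to the free multiplicative Poisson distribution $\nu_{\beta,\gamma}$, whose $S$-transform is $\exp(\gamma/(1+\beta+g))$; see~\cite{K} and the earlier papers~\cite{JKM,K0}. For general complex $\beta$, it is conjectured in~\cite{K} that the zeros have a limit law with the corresponding analytic moments. Our subject is not the zeros but the eigenvalues of~\eqref{eq:rankone}.

\subsection{Eigenvalues of non-normal products}\label{subsec:earlier}
The \emph{eigenvalue distribution} of an $n\times n$ matrix $B$ is $\llbracket B\rrbracket_n=\frac1n\sum_\lambda\delta_\lambda$, the eigenvalues being counted with algebraic multiplicity. Its analogue for operators is the Brown measure.

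Driver, Hall and Kemp~\cite{DHK} computed the Brown measure of the free multiplicative Brownian motion by solving a Hamilton--Jacobi equation; see~\cite{HH,HZ} for extensions. Brailovskaya, Cook, Kemp and Parraud~\cite{BCKP} proved that the eigenvalues of Brownian motions on $\mathrm{GL}(n,\C)$ follow these measures. Random walks with bi-invariant steps are treated in~\cite{Lima}, and fixed polynomials in Gaussian matrices in~\cite{CKMYZ,Han}. Multiplication rules and spectral boundaries have been studied in the physics literature~\cite{BP,BJN}. The singular values of products involving order $n$ projections of corank one are the subject of~\cite{Lee}. We are not aware of a published counterpart of the density formula of~\cite{DHK} for processes with jumps.

\section{Main results on products of rank-one perturbations}

\subsection{Two auxiliary functions}
For $\Re\xi\ge0$ define
\begin{equation}\label{eq:J}
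\ell(\xi)=\log\frac{\xi+\frac12}{\xi-\frac12},\qquad
J(\xi)=\Big(\int_0^1|\xi+\tfrac12|^{2y}\,|\xi-\tfrac12|^{2-2y}\,\dd y\Big)^{-1}\in(0,\infty].
\end{equation}
The branch of $\ell$ will not matter. The function $J$ is infinite only at $\frac12$, and $J(\xi)\sim|\xi|^{-2}$ as $\xi\to\infty$. Evaluating the integral, and applying Jensen's inequality to it, gives
\begin{equation}\label{eq:Jineq}
J(\xi)=\frac{\Re\ell(\xi)}{\Re\xi}<\frac1{|\xi^2-\frac14|}=|\ell'(\xi)|,\qquad \Re\xi>0,\ \xi\ne\tfrac12.
\end{equation}

\subsection{Planar multiplicative Poisson distributions}

\begin{theorem}[Asymptotic eigenvalue distribution for identical rank-one jumps]\label{theo:poisson}
Let $b_n/n\to\beta\in\C\setminus\{-1\}$ and $c_n/n\to\gamma\in(0,\infty)$. Put $\alpha=\beta+\frac12$. Almost surely, $\llbracket B_n(b_n,c_n)\rrbracket_n$ converges weakly to a non-random, compactly supported probability measure $\mu_{\beta,\gamma}$.
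\begin{itemize}
\item[(a)] The unitary case: If $\Re\alpha=0$, then $\mu_{\beta,\gamma}=\nu_{\beta,\gamma}$.
\item[(b)] The planar case: Let $\Re\alpha\neq0$. Consider all $\xi\ne\frac12$ with $\Re\xi>0$ for which $\gamma/J(\xi)$ lies strictly between $|\xi+\alpha|^2$ and $|\xi-\bar\alpha|^2$. The map
\begin{equation}\label{eq:zxi}
\xi\mapsto z=\frac{\xi+\frac12}{\xi-\frac12}\,\eee^{-J(\xi)(\bar\xi+\bar\alpha)}
\end{equation}
sends them bijectively onto a bounded open set $\cD$. The measure $\mu_{\beta,\gamma}$ is the sum of $(1-\gamma)_+\delta_1$ and a measure on $\cD$ with the strictly positive Lebesgue density
\begin{equation}\label{eq:poissondensity}
\frac1{4\pi|z|^2\log^2|z|}\left(\gamma+J(\xi)\,\frac{|\lambda|^2\big(|\xi+\alpha|^2+|\xi-\bar\alpha|^2\big)-2\Re\big(\bar\lambda(\xi+\alpha)(\xi-\bar\alpha)\big)}{1-|\lambda|^2}\right),
\end{equation}
where $\lambda=(\xi^2-\frac14)J(\xi)$.
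\item[(c)] In both cases, the $S$-transform of $\mu_{\beta,\gamma}$ is $\exp(\gamma/(1+\beta+g))$.
\end{itemize}
\end{theorem}

Thus the eigenvalues realize the analytic moments found in~\cite{K} for every complex $\beta\neq-1$. In the unitary case they have the same limit law as the zeros of $L_n^*$. For real $\beta\notin[-1,0]$ the two laws share all analytic moments, but one lives on the half-line and the other is two-dimensional.

\begin{example}
For $b_n=0$ the factors are orthogonal projections onto random hyperplanes. Write $\ell(\xi)=x+\ii y$. Then $J(\xi)|\xi\pm\frac12|^2=x\eee^{\pm x}/\sinh x$, and $\cD$ consists of the points
\[
z=\exp\Big(\ii y-x\coth x+\frac{x\,\eee^{-\ii y}}{\sinh x}\Big),\qquad x>0,\quad y\in\R,\quad \frac{2x}{\eee^{2x}-1}<\gamma<\frac{2x}{1-\eee^{-2x}}.
\]
So $\cD$ is swept out by exponentials of trochoids. The density becomes
\[
\frac1{4\pi|z|^2\log^2|z|}\Big(\gamma+\frac{2x^2(x\coth x-1)}{\sinh^2x-x^2}\Big).
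\]
\end{example}

\section{Main results on products with general jumps}

\subsection{Definition of the model}\label{subsec:model}
Fix $r\in\N$ and $M\geq 1$. Let $\cC$ be the set of nonzero complex $r\times r$ matrices whose nonzero singular values lie in $[1/M,M]$. This set is compact, and the rank is continuous on it. Let $C_{1;n},\dots,C_{c_n;n}\in\cC$ be deterministic, and assume that
\begin{equation}\label{eq:assumption}
\Pi_n:=\frac1n\sum_{j=1}^{c_n}\delta_{C_{j;n}}\longrightarrow\Pi\quad\text{weakly},\qquad 0<\Pi(\cC)<\infty.
\end{equation}
Let $U_{1;n},\dots,U_{c_n;n}$ be independent, each distributed as the first $r$ columns of a Haar unitary $n\times n$ matrix. Put
\[
B_n=(I+U_{1;n}C_{1;n}U_{1;n}^*)\cdots(I+U_{c_n;n}C_{c_n;n}U_{c_n;n}^*).
\]
The factors may be singular or non-normal.

\begin{theorem}[Convergence of the eigenvalue distribution]\label{theo:convergence}
Under these assumptions, $\llbracket B_n\rrbracket_n$ almost surely converges weakly to a non-random probability measure $\mu_\Pi$. The limit depends only on $\Pi$; in particular, it does not depend on the order of the jumps.
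\end{theorem}

\subsection{A L\'evy--Khintchine formula in the plane}

\begin{definition}
The \emph{exponent} of $\Pi$ is
\[
\Lambda(g,K)=\int_\cC\log\det\big((I-gC)^*(I-gC)+KC^*C\big)\,\Pi(\dd C),\qquad g\in\C,\ K>0.
\]
We write $h=\partial_g\Lambda$ (a Wirtinger derivative) and $s=\partial_K\Lambda$. For $K=0$ we put
\[
s(g,0)=\int\|C(I-gC)^{-1}\|_2^2\,\Pi(\dd C),\qquad h(g,0)=-\int\Tr\big(C(I-gC)^{-1}\big)\,\Pi(\dd C).
\]
Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The first integrand is $\infty$ when $I-gC$ is singular, and $h(g,0)$ is defined whenever $s(g,0)<\infty$. In that case, for $g\neq0$, let $\phi(g)=(1+1/g)\,\eee^{-h(g,0)}$.
\end{definition}

Throughout the paper, a pair $(g,K)$ determines real numbers $p,q,t,N$ and a complex number $\xi$ by
\begin{equation}\label{eq:coordinates}
g+\tfrac12=p+\ii q,\qquad t=\sqrt{p^2+K},\qquad \xi=t+\ii q,\qquad N=K+|g|^2=|\xi|^2+\tfrac14-p.
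\end{equation}
Let $\cD$ be the set of $z\in\C$ for which the system
\begin{equation}\label{eq:system}
s(g,K)=J(\xi),\qquad z=\exp\big(\ii\Im\ell(\xi)+p\,s(g,K)-h(g,K)\big)
\end{equation}
has a solution with $K>0$. Let $\sH$ be the $3\times3$ Hessian matrix of
\[
F(p,q,t)=\Lambda\big(p+\ii q-\tfrac12,\ t^2-p^2\big)-2\Re\int^{t+\ii q}\ell(w)\,\dd w.
\]
It does not depend on the local choice of the primitive or of the branch of $\ell$.

\begin{theorem}[Identification of the limit]\label{theo:limit}
Let $\Pi$ be a nonzero finite measure on $\cC$. Then $\mu_\Pi$ has compact support, and its $S$-transform is $\eee^{h(g,0)}$.
\begin{itemize}
\item[(a)] The unitary case: If $I+C$ is unitary for $\Pi$-almost every $C$, then $\mu_\Pi$ is concentrated on the unit circle.
\item[(b)] The planar case: For every other $\Pi$, the following holds.
\begin{itemize}
\item[(i)] The set $\cD$ is open and bounded. For $z\in\cD$, the solution of~\eqref{eq:system} with $K>0$ is unique and real-analytic in $z$. On $\cD$, the measure $\mu_\Pi$ has the strictly positive density
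\begin{equation}\label{eq:density}
f(z)=-\frac{(\sH^{-1})_{pp}+(\sH^{-1})_{qq}}{\pi|z|^2}.
\end{equation}
\item[(ii)] The Cauchy transform of $\mu_\Pi$ has a version $G$ that is continuous on $\C\setminus\{0,1\}$. The number $g=zG(z)-1$ is the one given by~\eqref{eq:system} if $z\in\cD$. Otherwise it satisfies $z=\phi(g)$.
\item[(iii)] The only possible atom is at $1$. Its mass is $(1-R)_+$, where $R=\int\rank C\,\Pi(\dd C)$. The support of $\mu_\Pi$ consists of $\overline\cD$ and this atom.
\item[(iv)] Suppose that the eigenvalues of the matrices in $\supp\Pi$ form a set of $\sigma$-finite length; this holds if they are real or if $\supp\Pi$ is finite. Then
\[
\mu_\Pi=(1-R)_+\delta_1+f(z)\mathbf 1_\cD(z)\,\dd^2z.
\]
\end{itemize}
\end{itemize}
\end{theorem}

\begin{example}
Let $\Pi=\gamma\delta_C$ with $C=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, which corresponds to a product of random transvections. Then $\Lambda=\gamma\log(1+K)$ and $h=0$. So $\mu_\Pi$ has the analytic moments of $\delta_1$, although it has an absolutely continuous part of mass $\min(\gamma,1)$. The variable $K$ carries the information that the $S$-transform misses.
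\end{example}

\begin{remark}
If one formally takes $\Lambda=TK$ with $T>0$, then~\eqref{eq:system} and~\eqref{eq:density} give the density of~\cite{DHK} at time $T$. That Brownian case is outside our assumptions. We also do not treat real isometries $U_{j;n}$, and we make no claim about individual outlying eigenvalues.
\end{remark}

\section{Proof of Theorem~\ref{theo:convergence}}

\subsection{Setup}
We write $\tr=\frac1n\Tr$. For an $n\times n$ matrix $B$, $z\in\C$ and $\eta\ge0$, let $X=z-B$ and
\[
W_B(z,\eta)=\frac1n\log\det(X^*X+\eta^2).
\]
For $\eta>0$ put $G_B=\partial_zW_B$ and $v_B=\frac12\partial_\eta W_B=\eta\tr(X^*X+\eta^2)^{-1}$. For $\bx=(z,\eta,G,v)\in\C\times\R\times\C\times\R$ define the polynomials
\begin{equation}\label{eq:integrals}
u=\eta v,\qquad g=zG+u-1,\qquad p=\Re g+\tfrac12,\qquad K=|z|^2v^2-2pu+u^2.
\end{equation}
Their values at $(z,\eta,G_B,v_B)$ are denoted by $u_B,g_B,p_B,K_B$.

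For $C\in\cC$ let $Y=I-gC$ and $P=P_C(g,K)=Y^*Y+KC^*C$. Then $h$ and $s$ are the $\Pi$-integrals of
\[
h_C=-\Tr(P^{-1}Y^*C),\qquad s_C=\|CP^{-1/2}\|_2^2.
\]
The block column with entries $YP^{-1/2}$ and $\sqrt K\,CP^{-1/2}$ is an isometry. This gives the first two of the bounds
\begin{equation}\label{eq:basic}
|h_C|^2\le rs_C,\qquad Ks_C\le r,\qquad P\ge K/N,\qquad s_C\le4rM^2\ \text{ if }|g|\le\tfrac1{2M}.
\end{equation}
The third follows from $I=Y+gC$ and the Cauchy--Schwarz inequality. The fourth holds because $P\ge\frac14$ for such $g$.

Norms of exterior powers are submultiplicative. Hence the singular values $\sigma_i$ of any product of at most $c_n$ of our factors satisfy
\begin{equation}\label{eq:logplus}
\sum_i\log^+\sigma_i\le rc_n\log(1+M)=O(n).
\end{equation}

\subsection{Plan of the proof}
We use Girko's Hermitization~\cite{Girko}, in four steps.
\begin{itemize}
\item[(1)] We show that one more factor changes $W_B$ by one time step of a Hamilton--Jacobi equation.
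\item[(2)] We solve its characteristic system. The functions $g$ and $K$ are first integrals for all jumps at once.
\item[(3)] We follow the matrices along the characteristics down to $\eta=n^{-\kappa}$ for a small $\kappa>0$.
\item[(4)] We use the last $o(n)$ factors to pass from $\eta=n^{-\kappa}$ to $\eta=0$.
\end{itemize}
The Hamilton--Jacobi approach to $W_B$ comes from~\cite{DHK}. Random characteristics were used for local laws in~\cite{HL,SW}. Regularization by a small part of the randomness goes back to \'Sniady~\cite{Sniady} and is also central in~\cite{BCKP}.

\subsection{Difference equation}
Let $\mathcal X=\left(\begin{smallmatrix}X&\eta\\-\eta&X^*\end{smallmatrix}\right)$. Then $\det\mathcal X=\eee^{nW_B}$ and $\|\mathcal X^{-1}\|\le1/\eta$. With $Q=(X^*X+\eta^2)^{-1}$ and $\widetilde Q=(XX^*+\eta^2)^{-1}$, put
\[
\mathcal M=\diag(I,B^*)\,\mathcal X^{-1}\diag(B,I)=\begin{pmatrix}X^*\widetilde QB&-\eta Q\\ \eta B^*\widetilde QB&B^*XQ\end{pmatrix}.
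\]
For $A=I+UCU^*$ and $\mathcal U=\diag(U,U)$, Sylvester's determinant identity gives
\begin{equation}\label{eq:step}
n(W_{BA}-W_B)=\log\det\big(I_{2r}-\diag(C,C^*)\,\mathcal U^*\mathcal M\,\mathcal U\big).
\end{equation}
Since $B=z-X$, we have $\|\widetilde Q^{1/2}B\|\le1+|z|/\eta$. So, for bounded $z$ and $\eta$, the matrices $\mathcal M$ and $\mathcal X^{-1}$ and their derivatives of any fixed order in $(z,\eta)$ are bounded by a constant times a power of $1/\eta$, \emph{uniformly in $B$}.

Substituting $B=z-X$ also shows that the four blocks of $\mathcal M$ have the normalized traces $g_B$, $-v_B$, $K_B/v_B$ and $\bar g_B$. If each block in~\eqref{eq:step} is replaced by its normalized trace, the determinant becomes
\begin{equation}\label{eq:meanstep}
\det\begin{pmatrix}I-g_BC&v_BC\\-(K_B/v_B)C^*&I-\bar g_BC^*\end{pmatrix}=\det P_C(g_B,K_B),
\end{equation}
because the upper blocks commute. The error of this replacement is controlled by concentration on the sphere and polarization: for every deterministic matrix $T$,
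\begin{equation}\label{eq:conc}
\PP\big(\|U^*TU-(\tr T)I_r\|>n^{-1/3}\|T\|\big)=O\big(\eee^{-\delta n^{1/3}}\big),\qquad \delta=\delta(r)>0.
\end{equation}

\subsection{The characteristic system}\label{subsec:char}
The Hamiltonian is $\mathcal F_C(\bx)=\log\det P_C(g(\bx),K(\bx))$. Its characteristic system $\dot\bx=\mathcal V_C(\bx)$ reads
\begin{equation}\label{eq:ODE}
\begin{aligned}
\dot z&=-\partial_G\mathcal F_C=(s_Cu-h_C)z, &\qquad \dot\eta&=-\tfrac12\partial_v\mathcal F_C=(s_Cp-\Re h_C)\eta-s_C|z|^2v,\\
\dot G&=\partial_z\mathcal F_C=(h_C-s_Cu)G+s_C\bar zv^2, & \dot v&=\tfrac12\partial_\eta\mathcal F_C=(\Re h_C-s_Cp)v.
\end{aligned}
\end{equation}
With $V=|z|^2v^2$ we obtain
\[
\dot u=-s_CV,\qquad (zG)^{\textstyle\cdot}=s_CV,\qquad \dot V=2s_C(u-p)V.
\]
Hence $\dot g=\dot K=0$, and $\dot u=s_C(u^2-2pu-K)$.

Given $g\in\C$ and $K>0$, let
\[
z_0=1+\frac{\bar g}N=\frac{(\xi+\frac12)(\bar\xi-\frac12)}N,\qquad \eta_0=\frac{\sqrt K}N.
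\]
At $(z_0,\eta_0)$ the identity matrix has $G_I=g_I=g$, $v_I=\sqrt K$ and $K_I=K$. Let $u(\cdot)$ solve
\begin{equation}\label{eq:riccati}
u'=u^2-2pu-K=(u-p)^2-t^2,\qquad u(0)=K/N.
\end{equation}
We have $u'(0)=-K|z_0|^2$. So $u$ exists for all times, and it is strictly decreasing unless $z_0=0$. It reaches $0$ at the time
\[
\int_0^{K/N}\frac{\dd u}{t^2-(u-p)^2}=\frac1{2t}\log\frac{N+p+t}{N+p-t}=J(\xi).
\]
For a finite measure $\Pi$ on $\cC$, define the real-analytic map $\Phi_\Pi(g,K)=(z,\eta)$ and the number $v$ by
\begin{equation}\label{eq:Phi}
z=z_0\exp\Big(-h+\int_0^su(a)\,\dd a\Big),\qquad v=\sqrt K\,\eee^{\Re h-ps},\qquad \eta=\frac{u(s)}v.
\end{equation}
Then $\eta>0$ exactly on the open set $\Omega_\Pi=\{K>0,\ s<J\}$.

If we start at $\bx_0=(z_0,\eta_0,g,\sqrt K)$ and follow $\mathcal V_{C_1},\dots,\mathcal V_{C_c}$ for time $1/n$ each, we arrive at the values~\eqref{eq:Phi} for the measure $\frac1n\sum_j\delta_{C_j}$. Differentiating in $s$ shows that $|z|^2v^2=K+2pu(s)-u(s)^2$ for every $\Pi$. Since $\arg z_0=\Im\ell(\xi)$, it follows that
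\begin{equation}\label{eq:equiv}
\text{for }K>0,\text{ the equation }\Phi_\Pi(g,K)=(z,0)\text{ is equivalent to~\eqref{eq:system}.}
\end{equation}

Call $(g,K)\ne(0,0)$ \emph{admissible} if $K\ge0$, $s\le J$ and $s<\infty$. For admissible pairs with $K=0$ we put $u\equiv0$, $v=0$ and $(z,\eta)=(\phi(g),0)$. For all admissible pairs, $0\le u\le K/N\le1$ on $[0,s]$.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Consider a sequence of admissible pairs, for possibly varying measures $\Pi$ of bounded mass.
\begin{itemize}
\item[(a)] If $N\to\infty$, then $z\to1$.
\item[(b)] If $s\to\infty$, then $g\to-1$ and $z\to0$.
\item[(c)] If $N\to0$, then $|z|+\eta\to\infty$.
\end{itemize}
Consequently, if $z$ stays in a compact subset of $\C\setminus\{0,1\}$ and $\eta$ stays bounded, then $N$, $1/N$, $s$ and $v$ are bounded, and $\eta=O(\sqrt K)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, $h=O(\sqrt s)$ and $Ks=O(1)$.

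(a) We have $s\le J\sim1/N$, so $s,h\to0$. Also $z_0\to1$.

(b) Here $K\to0$ and $J\to\infty$, so $\xi\to\frac12$. Thus $g$ approaches the set $\{0,-1\}$. Since $s$ is bounded near $g=0$, we get $g\to-1$ and $N\to1$. Then $\int_0^su\le sK/N=O(1)$. Moreover $|z_0|=|\xi+\frac12|^2\eee^{-tJ}/N=O(\eee^{-s/3})$, which outweighs $\eee^{|h|}$.

(c) Now $s$ and $h$ are bounded, so $|z|$ is comparable to $|z_0|$. Along any subsequence on which $z$ is bounded, $|g|=O(N)$ and therefore $K/N\to1$. The problem~\eqref{eq:riccati} tends to $u'=u^2-u$, $u(0)=1$. So $u(s)\to1$, while $v\to0$.

Finally, $\eta\le K/(Nv)$ gives the last bound.
\end{proof}

\subsection{Convergence along the characteristics}

\begin{proposition}\label{prop:track}
There is $\kappa=\kappa(r)>0$ such that the following holds for every $L>1$ and all $n\ge n_0(L,r,M)$. Let $B$ be a product of $c\le Ln$ factors with jumps $C_j\in\cC$, and let $\Pi'=\frac1n\sum_j\delta_{C_j}$. Let $(g,K)\in\Omega_{\Pi'}$ be deterministic, and let $z,\eta,v$ be given by~\eqref{eq:Phi} for $\Pi'$. Assume that $1/L\le N\le L$, $s\le L$ and $\eta\ge n^{-\kappa}$. Then, with probability at least $1-\eee^{-n^{1/4}}$,
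\[
|g_B(z,\eta)-g|+|K_B(z,\eta)-K|+|v_B(z,\eta)-v|\le n^{-1/8}.
\]
\end{proposition}

\begin{proof}
We write $\tO(x)$ for a quantity bounded by $n^{a\kappa}x$ for large $n$, where $a$ depends only on $r$. Only finitely many exponents $a$ occur, and $\kappa$ is chosen small in terms of them.

\smallskip\noindent\emph{Step 1: The deterministic path.}
Let $\bx(\tau)$, $0\le\tau\le c/n$, be the path from $\bx_0$ described after~\eqref{eq:Phi}. By~\eqref{eq:basic},
\begin{equation}\label{eq:total}
\frac1n\sum_j\big(|h_{C_j}(g,K)|+s_{C_j}(g,K)\big)=O(1).
\end{equation}
So $z(\tau)$ is bounded and $v(\tau)$ is comparable to $\sqrt K$. Since $u$ is nonincreasing, $\eta(\tau)$ lies between constant multiples of $n^{-\kappa}$ and of $\eta_0$. In particular $1/K=\tO(1)$. The linear equation for $G$ in~\eqref{eq:ODE} shows that $G(\tau)$ is bounded too.

Within distance $n^{-1/6}$ of this path, $1/\eta$ and $1/K$ are $\tO(1)$. By~\eqref{eq:basic}, so are $1/\det P_C$ and the first two derivatives of $\log\det P_C$.

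\smallskip\noindent\emph{Step 2: The random path.}
Let $W_j$ be the function $W$ of the product of the first $j$ factors. Given $\bx_{j-1}$, let $(z_j,\eta_j)$ be the first two components of $\bx_{j-1}+\frac1n\mathcal V_{C_j}(\bx_{j-1})$. Complete them to $\bx_j$ by the values of $\partial_zW_j$ and $\frac12\partial_\eta W_j$ at $(z_j,\eta_j)$. Stop as soon as $|\bx_j-\bx(j/n)|>n^{-1/6}$.

The point $\bx_{j-1}$ depends only on $U_1,\dots,U_{j-1}$. We may therefore apply~\eqref{eq:conc} to $U_j$ and to the blocks of $\mathcal M$ and of its first derivatives at $(z_{j-1},\eta_{j-1})$. We work on the event that all these estimates hold, which has the required probability.

Write $\mathbf y\in\R^3$ for $(z,\eta)$ and $\mathbf p$ for the gradient in $\mathbf y$, and regard $\mathcal F=\mathcal F_{C_j}$ as a function of $(\mathbf y,\mathbf p)$. By~\eqref{eq:step}, \eqref{eq:meanstep} and the chain rule,
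\[
n\nabla(W_j-W_{j-1})(\mathbf y_{j-1})=\mathcal F_{\mathbf y}+(\nabla^2W_{j-1})\mathcal F_{\mathbf p}+\tO(n^{-1/3}).
\]
The left-hand side changes by $\tO(1/n)$ if it is evaluated at $\mathbf y_j=\mathbf y_{j-1}-\frac1n\mathcal F_{\mathbf p}$. By Taylor's formula,
\[
\nabla W_{j-1}(\mathbf y_j)=\nabla W_{j-1}(\mathbf y_{j-1})-\tfrac1n(\nabla^2W_{j-1})\mathcal F_{\mathbf p}+\tO(n^{-2}).
\]
The second derivatives cancel, and we obtain
\begin{equation}\label{eq:euler}
\bx_j=\bx_{j-1}+\tfrac1n\mathcal V_{C_j}(\bx_{j-1})+\tO(n^{-4/3}).
\end{equation}

\smallskip\noindent\emph{Step 3: Stability.}
Since $g$ and $K$ are polynomial first integrals, \eqref{eq:euler} shows that $g(\bx_j)-g$ and $K(\bx_j)-K$ are $\tO(n^{-1/3})$. Thus~\eqref{eq:euler} remains true when the coefficients $h_{C_j},s_{C_j}$ in~\eqref{eq:ODE} are frozen at their values at $(g,K)$. On bounded sets, the frozen vector field has Lipschitz constant $O(|h_{C_j}|+s_{C_j})$. By~\eqref{eq:total} and the discrete Gronwall inequality,
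\[
|\bx_j-\bx(j/n)|=\tO(n^{-1/3}).
\]
Hence the construction does not stop early. Finally, moving from $(z_c,\eta_c)$ to $(z,\eta)$ changes $\nabla W_c$ by $\tO(n^{-1/3})$.
\end{proof}

\begin{proposition}\label{prop:bijection}
For every nonzero finite measure $\Pi$ on $\cC$, the map $\Phi_\Pi$ is a homeomorphism of $\Omega_\Pi$ onto an open set containing $(\C\setminus\{0,1\})\times(0,\infty)$. Under~\eqref{eq:assumption}, for each $(g,K)\in\Omega_\Pi$ and the corresponding values~\eqref{eq:Phi},
\begin{equation}\label{eq:fixedeta}
(g_{B_n},K_{B_n},v_{B_n})(z,\eta)\to(g,K,v)\qquad\text{almost surely}.
\end{equation}
\end{proposition}

\begin{proof}
For large $n$ we have $(g,K)\in\Omega_{\Pi_n}$, and $\Phi_{\Pi_n}(g,K)\to\Phi_\Pi(g,K)$. The functions $g_B,K_B,v_B$ are locally Lipschitz on $\{\eta>0\}$, uniformly in $B$. So~\eqref{eq:fixedeta} follows from Proposition~\ref{prop:track} and the Borel--Cantelli lemma.

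Every $\Pi$ arises as a limit~\eqref{eq:assumption}. Hence~\eqref{eq:fixedeta} shows that $(z,\eta)$ determines $(g,K)$, so $\Phi_\Pi$ is injective on $\Omega_\Pi$. By invariance of domain it is a homeomorphism onto an open set. This set is nonempty, since $J=\infty$ at $(g,K)=(-\frac12,\frac14)$. By the last sentence of Lemma~\ref{lem:apriori}, its intersection with $(\C\setminus\{0,1\})\times(0,\infty)$ is relatively closed. Connectedness completes the proof.
\end{proof}

We write $g(z,\eta)$, $K(z,\eta)$ and $v(z,\eta)$ for the resulting functions. Fix $z\notin\{0,1\}$. Apply Proposition~\ref{prop:bijection} to the measure $\Pi_n$, and then Lemma~\ref{lem:apriori} and Proposition~\ref{prop:track} at the points $\eta=2^in^{-\kappa}\le1$. Since $v_B/\eta$ decreases in $\eta$, there is a constant $L_z$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:wegner}
v_{B_n}(z,\eta)\le L_z\qquad\text{for all }\eta\in[n^{-\kappa},1].
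\end{equation}

\subsection{Polynomials of a Haar isometry}
We need a crude relative of the Carbery--Wright inequality~\cite{CW}.

\begin{lemma}\label{lem:smallball}
There is $a=a(r)$ such that, for large $n$, every polynomial $f$ of degree at most $2r$ in the entries of $U$ and $\bar U$ satisfies
\[
\PP\big(|f(U)|<n^{-a}\sup|f|\big)\le n^{-4}.
\]
The supremum is taken over all isometries $\C^r\to\C^n$.
\end{lemma}

\begin{proof}
These polynomials form an invariant space of functions on a homogeneous space, of dimension $D\le(2nr+1)^{2r}$. Its reproducing kernel equals $D$ on the diagonal, so $\sup|f|^2\le D\,\E|f|^2$. For an independent copy $U'$ of $U$ this gives
\begin{equation}\label{eq:large}
\PP\big(|f(U')|^2\ge\sup|f|^2/(2D)\big)\ge1/(2D).
\end{equation}

For a unit vector $w$, let $T_{w,\theta}=I+(\eee^{\ii\theta}-1)ww^*$. If $x\ne x'$ are unit vectors and $w$ is parallel to $x-x'$, then $T_{w,\theta}x=x'$ for some $\theta$. Starting from $U^{(0)}=U$, let $U^{(i)}=T_{w_i,\theta_i}U^{(i-1)}$, where this map sends the $i$-th column of $U^{(i-1)}$ to that of $U'$. It fixes the earlier columns, so $U^{(r)}=U'$.

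The joint law of $U^{(i-1)}$ and $w_i$ is unitarily invariant. Given the line $\C w_i$, the law of $U^{(i-1)}$ is therefore invariant under every $T_{w_i,\theta}$. The function $\theta\mapsto f(T_{w_i,\theta}U^{(i-1)})$ is a trigonometric polynomial of degree at most $2r$. Splitting it into linear factors shows that its modulus is below $\varepsilon$ times its maximum on a set of measure $O(\varepsilon^{1/(4r)})$. Hence
\[
\PP\big(|f(U^{(i-1)})|<\varepsilon|f(U^{(i)})|\big)=O(\varepsilon^{1/(4r)}),
\]
and the same bound holds for $\PP(|f(U)|<\varepsilon^r|f(U')|)$. By~\eqref{eq:large} and independence,
\[
\PP\big(|f(U)|<\varepsilon^r(2D)^{-1/2}\sup|f|\big)=O(D\varepsilon^{1/(4r)}).
\]
Take for $\varepsilon$ a large negative power of $n$.
\end{proof}

\subsection{Removing the regularization}

\begin{proposition}\label{prop:zero}
Fix $z\notin\{0,1\}$. Almost surely, $W_{B_n}(z,n^{-\kappa})-W_{B_n}(z,0)\to0$.
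\end{proposition}

\begin{proof}
Put $\eta=n^{-\kappa}$ and $k=\lceil n^{1-\kappa/2}\rceil$. Write $B_n=BA_1\cdots A_k$, where $A_j=I+U_jC_jU_j^*$ are the last $k$ factors, renumbered. The shorter products $B$ also satisfy~\eqref{eq:assumption}, so~\eqref{eq:fixedeta} and~\eqref{eq:wegner} apply to them. All statements below hold almost surely for large $n$.

Let $\sigma_1,\dots,\sigma_{k_0}$ be the singular values of $X=z-B$ that do not exceed $\eta$. Let $\Delta$ be the product of the others. By~\eqref{eq:wegner},
\[
k_0\le2n\eta v_B\le k,\qquad \det(X^*X+\eta^2)\le\Delta^2\eee^{2n\eta v_B}=\Delta^2\eee^{o(n)}.
\]
By~\eqref{eq:step}, each factor increases $nW(z,\eta)$ by at most $O(\log n)$. So $W_{B_n}(z,\eta)\le\frac2n\log\Delta+o(1)$, and it suffices to prove $|\det(z-B_n)|\ge n^{-O(k)}\Delta$.

Given $B$, the function $f(U_1,\dots,U_k)=\det(z-BA_1\cdots A_k)$ has degree at most $2r$ in each $U_j$. Let $f_j$ be the supremum of $|f|$ over $U_{j+1},\dots,U_k$. Apply Lemma~\ref{lem:smallball} to $U_j$, with the later variables fixed at a maximizer for $f_{j-1}$. This gives $\PP(f_j<n^{-a}f_{j-1})\le n^{-4}$. By the Borel--Cantelli lemma, it remains to show
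\begin{equation}\label{eq:supgoal}
\sup|f|\ge n^{-O(k)}\Delta.
\end{equation}

\smallskip\noindent\emph{Step 1: Reduction to a minor.}
Let $m=\sum_j\rank C_j\in[k,rk]$. We claim that, for all nonzero $n\times m$ matrices $V_1,V_2$ with $V_2^*V_1=0$,
\begin{equation}\label{eq:minor}
\sup|f|\ge\Big(\frac{|z|}{2M\|V_1\|\|V_2\|}\Big)^m\left|\det\begin{pmatrix}X&V_1\\V_2^*&0\end{pmatrix}\right|.
\end{equation}
By the QR decomposition we may assume that $V_1,V_2$ are isometries. Write $C_1\oplus\dots\oplus C_k=O_1\Sigma O_2^*$, with isometries $O_i:\C^m\to\C^{rk}$ and a diagonal matrix $\Sigma\ge1/M$. Choose isometries $Z_1,Z_2:\C^{rk}\to\C^n$ with orthogonal ranges and $Z_iO_i=V_i$.

For $|\zeta|=1$, cut $Z=(\zeta Z_1+Z_2)/\sqrt2$ into $k$ blocks of $r$ columns and use them as $U_1,\dots,U_k$. Their ranges are orthogonal, so $A_1\cdots A_k=I+ZO_1\Sigma O_2^*Z^*$ and
\[
f=\det\begin{pmatrix}X&BZO_1\Sigma\\O_2^*Z^*&I_m\end{pmatrix}.
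\]
This is a Laurent polynomial in $\zeta$. Its coefficient of $\zeta^m$ is
\[
2^{-m}\det\Sigma\,\det\begin{pmatrix}X&BV_1\\V_2^*&0\end{pmatrix}=\Big(\frac z2\Big)^m\det\Sigma\,\det\begin{pmatrix}X&V_1\\V_2^*&0\end{pmatrix},
\]
where we added the first block column, multiplied by $V_1$, to the second. A Fourier coefficient is at most the supremum, which proves~\eqref{eq:minor}.

\smallskip\noindent\emph{Step 2: $B$ is far from scalar.}
We claim that every subspace of codimension at most $8rk$ contains a unit vector $x$ with
\begin{equation}\label{eq:nonscalar}
\|Bx\|\le n,\qquad\operatorname{dist}(Bx,\C x)\ge1/n.
\end{equation}
Suppose this fails for infinitely many $n$. By~\eqref{eq:logplus}, only $o(n)$ singular values of $B$ exceed $n$. So there is a subspace of codimension $o(n)$ in which every unit vector satisfies $\|Bx-\lambda_xx\|\le1/n$ for some $\lambda_x$. For orthonormal $x,y$ in it, testing $(x+y)/\sqrt2$ gives $|\lambda_x-\lambda_y|\le5/n$.

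Thus $B$ is the sum of a scalar matrix, a matrix of rank $o(n)$ and a matrix of norm $o(1)$. Since $G_B$ and $v_B$ are normalized traces of blocks of $\mathcal X^{-1}$, their values at $(z,1)$ are within $o(1)$ of those of the scalar matrix. A direct computation shows that scalar matrices satisfy $u(K+|g|^2)=K$. But the limit in~\eqref{eq:fixedeta} has $u=u(s)<K/N$, because $s>0$ and $z_0\neq0$. This is a contradiction.

\smallskip\noindent\emph{Step 3: Choice of the minor.}
Let $E_1$ and $E_2$ be the $n\times m$ matrices whose first $k_0$ columns are the left and the right singular vectors of $X$ for $\sigma_1,\dots,\sigma_{k_0}$, and whose other columns vanish. By Step~2 we can choose $x_1,\dots,x_m$ successively, subject to~\eqref{eq:nonscalar}, so that $x_i$ and $Bx_i$ are orthogonal to the columns of $E_1,E_2$ and to all earlier $x_j,Bx_j$.

Let $T=(x_1,\dots,x_m)$. The $n\times2m$ matrix $(T,XT)$ consists of mutually orthogonal pairs of columns. Each pair has norm $O(n)$ and spans a parallelogram of area at least $1/n$. So $(T,XT)$ has a left inverse of norm $O(n^2)$. Hence there is a matrix $T'$ of norm $O(n^2)$, with columns in the range of $(T,XT)$, such that
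\[
T'^*T=I_m,\qquad T'^*XT=-E_2^*E_1.
\]
Put $V_1=XT+E_1$ and $V_2=T'+E_2$. Then $V_2^*V_1=0$. If $X$ is invertible, then
\[
V_2^*X^{-1}V_1=I_m+\diag(\sigma_1^{-1},\dots,\sigma_{k_0}^{-1},0,\dots,0),
\]
so the determinant in~\eqref{eq:minor} has modulus $\Delta\prod_i(1+\sigma_i)\ge\Delta$. Changing the $\sigma_i$ does not affect $XT$, so by continuity this holds for singular $X$ as well. This proves~\eqref{eq:supgoal}.
\end{proof}

\subsection{Weak convergence}
By~\eqref{eq:logplus} and Weyl's inequality, $\int\log^+|x|\,\llbracket B_n\rrbracket_n(\dd x)$ is bounded. So the measures $\llbracket B_n\rrbracket_n$ are tight, and the functions $W_{B_n}(\cdot,0)$ are bounded in $L^2_{\rm loc}$. Also by~\eqref{eq:logplus}, the functions $W_{B_n}(\cdot,\eta)\ge W_{B_n}(\cdot,0)$, $\eta\le1$, are locally uniformly bounded above.

By~\eqref{eq:wegner}, Proposition~\ref{prop:zero} and Fubini's theorem, almost surely, for almost every $z$,
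\[
\limsup_{n\to\infty}\big(W_{B_n}(z,\eta)-W_{B_n}(z,0)\big)\le2L_z\eta,\qquad0<\eta\le1.
\]
By uniform integrability, this difference tends to $0$ in $L^1_{\rm loc}$ when $n\to\infty$ and then $\eta\downarrow0$.

The distributional derivative $\partial_zW_{B_n}(\cdot,0)$ is the Cauchy transform of $\llbracket B_n\rrbracket_n$. For rational $\eta>0$, the functions $G_{B_n}(\cdot,\eta)$ are bounded by $1/\eta$ and converge almost everywhere by~\eqref{eq:fixedeta}. Hence, almost surely, every subsequential limit $\mu$ satisfies
\begin{equation}\label{eq:Glimit}
G_\mu(z)=\lim_{\eta\downarrow0}\frac{1+g(z,\eta)-\eta\,v(z,\eta)}z
\end{equation}
in the sense of distributions on $\C$. The right-hand side depends only on $\Pi$, and $\mu=\frac1\pi\partial_{\bar z}G_\mu$. This proves Theorem~\ref{theo:convergence}.

\section{Proof of Theorem~\ref{theo:limit}}

\subsection{The unitary case}
Since $\mu_\Pi$ depends only on $\Pi$, we may take all jumps from $\supp\Pi$. Then $B_n$ is unitary, which gives~(a).

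For small $g\ne0$ and small $K>0$ we have $(g,K)\in\Omega_\Pi$, because $s$ is bounded and $J$ is large. Moreover $\Phi_\Pi(g,K)\to(\phi(g),0)$ as $K\downarrow0$. For unitary $B$ and $|z|\ge2$,
\[
g_B(z,\eta)=z\tr(z-B)^{-1}-1+O(\eta^2).
\]
So~\eqref{eq:fixedeta} gives $g=zG_{\mu_\Pi}(z)-1$ at $z=\phi(g)$. This is the formula for the $S$-transform. In the rest of this section we are in the planar case.

\subsection{The Hessian}

\begin{lemma}\label{lem:hessian}
If $K>0$ and $s=J$, then $\sH$ is invertible and $(\sH^{-1})_{pp}+(\sH^{-1})_{qq}<0$.
\end{lemma}

\begin{proof}
We regard $\sH$ as a Hermitian form on $\C^3$. For $x=(\dot p,\dot q,\dot t)\in\C^3$, a dot denotes the derivative in the direction $x$, extended complex-linearly. Put $x_1=\dot t+\ii\dot q$ and $x_2=\dot t-\ii\dot q$. By~\eqref{eq:coordinates},
\[
P=I-gC-\bar gC^*+\big(t^2+q^2+\tfrac14-p\big)C^*C.
\]
Differentiating $F$ twice gives
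\begin{equation}\label{eq:form}
\sH[x]=s\big(|x_1|^2+|x_2|^2\big)-2\Re\big(\ell'(\xi)x_1\bar x_2\big)-\int\|P^{-1/2}\dot PP^{-1/2}\|_2^2\,\dd\Pi.
\end{equation}

By~\eqref{eq:Jineq}, $|\ell'|>s$. So the sum of the first two terms is negative for some pair $(x_1,x_2)$. In the direction $(1,0,0)$ we have $x_1=x_2=0$ and $\dot P=I-(I+C)^*(I+C)$, so the integral is positive in the planar case. Hence $\sH$ is negative definite on a two-dimensional subspace.

Next consider the subspace $\mathcal E=\{\dot p=\ii\dot q\}$, on which $x_1,x_2$ are coordinates. As we have just seen, $\sH$ takes negative values on it. On $\mathcal E$ the derivative of $\bar g$ vanishes, and
\[
\dot g=x_1-x_2,\qquad\dot K=(t-p)x_1+(t+p)x_2,\qquad\dot P=(-\dot gY^*+\dot KC^*)C.
\]
Put $a=(t-p)/(t+p)>0$. By the isometry property stated before~\eqref{eq:basic}, the integral in~\eqref{eq:form} is at most
\[
s\big(|\dot g|^2+|\dot K|^2/K\big)=s\big((1+a)|x_1|^2+(1+a^{-1})|x_2|^2\big).
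\]
Take $|x_1|=1$ and $|x_2|=a$, with $\ell'x_1\bar x_2$ real and negative. Then $\sH[x]\ge2a(|\ell'|-s)>0$.

Thus $\sH$ has one positive and two negative eigenvalues, so $\det\sH>0$. Its restriction to $\mathcal E$ is indefinite and therefore has a negative determinant. In the basis $(1,-\ii,0)$, $(0,0,1)$, this determinant equals
\[
(\sH_{pp}+\sH_{qq})\sH_{tt}-\sH_{pt}^2-\sH_{qt}^2=\det\sH\cdot\big((\sH^{-1})_{pp}+(\sH^{-1})_{qq}\big).\qedhere
\]
\end{proof}

\subsection{The density on $\cD$}
Write $\log z=\rho+\ii\vartheta$. We have
\[
\nabla F=2\big(\Re h-ps,\ \Im\ell-\Im h,\ t(s-J)\big).
\]
So, for a suitable branch of $\vartheta$, the system~\eqref{eq:system} says that
\begin{equation}\label{eq:gradient}
\nabla F=(-2\rho,\,2\vartheta,\,0).
\end{equation}
By Lemma~\ref{lem:hessian}, $\nabla F$ is a local diffeomorphism near each solution. Since $u'(J)=-K\ne0$, the function $\eta$ in~\eqref{eq:Phi} is there a positive analytic multiple of $J-s$, and hence of $-\partial_tF$. Thus $\dd\eta\neq0$. By~\eqref{eq:equiv} and~\eqref{eq:gradient}, $(\rho,\vartheta)$ are local coordinates on the surface $\eta=0$. So $\Phi_\Pi$ is a local real-analytic diffeomorphism at each solution.

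It follows that $\cD$ is open. Two solutions for the same $z$ would give two preimages of $(z,\eta)$ in $\Omega_\Pi$ for small $\eta>0$, contrary to Proposition~\ref{prop:bijection}. So the solution $(g(z),K(z))$ is unique and real-analytic, and it is the limit of $(g,K)(z',\eta)$ as $(z',\eta)\to(z,0)$.

By~\eqref{eq:Glimit}, $G(z)=(1+g(z))/z$ on $\cD$. The density is therefore
\begin{equation}\label{eq:densitylog}
\frac1\pi\partial_{\bar z}G=\frac{\partial_\rho p-\partial_\vartheta q}{2\pi|z|^2}.
\end{equation}
Differentiating~\eqref{eq:gradient} turns this into~\eqref{eq:density}, which is positive by Lemma~\ref{lem:hessian}.

On $\cD$ we have $|z|=\eee^{ps-\Re h}$. If $z\to\infty$ in $\cD$, then $N$ or $s$ is unbounded, which contradicts Lemma~\ref{lem:apriori}(a),(b). This completes the proof of~(i).

\subsection{The complement of $\cD$}
The next lemma adapts a Cauchy--Schwarz argument of Biane~\cite{Biane}.

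\begin{lemma}\label{lem:two}
For $z\ne0$, there are at most two admissible pairs $(g,0)$ with $\phi(g)=z$.
\end{lemma}

\begin{proof}
The resolvent identity gives
\begin{equation}\label{eq:lipschitz}
|h(g,0)-h(g',0)|\le|g-g'|\sqrt{s(g,0)s(g',0)}.
\end{equation}
Let $g\ne g'$ be two solutions. Choose logarithms $w,w'$ of $1+1/g$ and $1+1/g'$ with $w-w'=h(g,0)-h(g',0)$. Put $\psi(w)=\frac12\int_{-1}^1\eee^{wy}\dd y=\frac{\sinh w}w$. From $g=1/(\eee^w-1)$ and~\eqref{eq:J} we get
\[
|g-g'|^2=|w-w'|^2\,\big|\psi\big(\tfrac{w-w'}2\big)\big|^2\,|g(1+g)g'(1+g')|,\qquad \frac1J=|g(1+g)|\,\psi(\Re w).
\]
Since $s\le J$ at both points, \eqref{eq:lipschitz} yields
\[
\big|\psi\big(\tfrac{w-w'}2\big)\big|^2\ge\psi(\Re w)\,\psi(\Re w').
\]
The Cauchy--Schwarz inequality for $\eee^{wy/2}$ and $\eee^{-\bar w'y/2}$ gives the opposite inequality, with equality only if $w'=-\bar w$. Hence $g'=-1-\bar g$.
\end{proof}

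Let $z\notin\cD\cup\{0,1\}$ and $(z',\eta)\to(z,0)$. By Lemma~\ref{lem:apriori}, $N$, $1/N$ and $s$ stay bounded. Let $(g,K)$ be a cluster point of $(g,K)(z',\eta)$. Then $K=0$, since otherwise $z\in\cD$ by~\eqref{eq:equiv}.

Along the corresponding sequence, $s_C\to s_C(g,0)$ for every $C$. If $I-gC$ is singular, this follows from $s_C\ge\|Cx\|^2/(x^*Px)$ with $x$ in its kernel. By Fatou's lemma, $(g,0)$ is admissible. The functions $C\mapsto h_C$ are bounded in $L^2(\Pi)$ and converge almost everywhere, so $h\to h(g,0)$. Also $\int_0^su\le sK/N\to0$. Therefore $z=\phi(g)$.

The set of cluster points is connected, being a decreasing intersection of compact connected sets. By Lemma~\ref{lem:two} it is a single point. Thus $(g,K)$ has a limit $(g(z),K(z))$ at every point $(z,0)$ with $z\notin\{0,1\}$. Such a limit function is automatically continuous, and the convergence is locally uniform. With~\eqref{eq:Glimit}, this proves~(ii).

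On the open set $\C\setminus(\overline\cD\cup\{0,1\})$, the function $g$ is continuous and injective. So its image $\mathcal G$ is open, and $s(\cdot,0)\le J$ is locally bounded on $\mathcal G$. By Fubini's theorem, for $\Pi$-almost every $C$, the rational function $C(I-gC)^{-1}$ is locally square integrable on $\mathcal G$, and so it has no poles there. By~\eqref{eq:lipschitz} and Morera's theorem, $h(\cdot,0)$ is holomorphic on $\mathcal G$. Hence so are $\phi$ and its inverse $g$, and
\begin{equation}\label{eq:support}
\overline\cD\subseteq\supp\mu_\Pi\subseteq\overline\cD\cup\{0,1\}.
\end{equation}
In particular, the support is compact. The identity $z=\phi(g(z))$ near infinity gives the $S$-transform.

\subsection{Atoms}
Integrating $\frac1\pi\partial_{\bar z}(G-G(z))$ against a cutoff function and using the continuity of $G$, we get
\begin{equation}\label{eq:smalldiscs}
\mu_\Pi(\{x:|x-z|<\delta\})=o(\delta)\qquad(\delta\downarrow0),
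\end{equation}
locally uniformly in $z\in\C\setminus\{0,1\}$. So only $0$ and $1$ can be atoms. The mass of a point $z_*$ is the limit of the averages of $(z-z_*)G(z)$ over shrinking discs around $z_*$.

Let $z\to0$. By Lemma~\ref{lem:apriori}(a), $N$ is bounded. Along a subsequence with $s\to\infty$ we have $g\to-1$. Along a subsequence with bounded $s$ we have $z_0\to0$, so $\xi\to\frac12$ and $J\to\infty$. Then $s<J$, which forces $K=0$ and $z_0=1+1/g$, so again $g\to-1$. Thus $zG(z)\to0$, and $0$ is not an atom.

To treat the point $1$, note that $gC=I-Y$ gives
\[
gh_C+Ks_C=r-\Tr(P^{-1}Y^*).
\]
Let $E$ be the orthogonal projection onto $\ker C$. Then $PE=Y^*E$. Moreover $I-E=C^+C$, where the pseudoinverse $C^+$ has norm at most $M$. Consequently
\[
|gh_C+Ks_C-\rank C|=|\Tr(P^{-1}Y^*C^+C)|\le M\sqrt{rs_C}.
\]
Now let $z\to1$. Along a subsequence with bounded $N$ we have $(z-1)G(z)\to0$. If $N\to\infty$, then $s\le J\sim1/N$, and~\eqref{eq:Phi} gives $z-1=\bar g/N-h+O(1/N)$. Therefore
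\[
(z-1)g=\frac{|g|^2}N-gh+o(1)=1-R+\frac KN(Ns-1)+o(1)=1-R+o(1),
\]
because $K=0$ or $s=J$. Hence $\mu_\Pi(\{1\})\le(1-R)_+$. The opposite inequality holds because $\rank(B_n-I)\le n(R+o(1))$. Together with~\eqref{eq:support}, this proves~(iii).

\subsection{The boundary of $\cD$}
Let $\mathcal S$ be the closed set of all $g$ such that $I-gC$ is singular for some $C\in\supp\Pi$. Under the hypothesis of~(iv), it has $\sigma$-finite length. Outside $\mathcal S\cup\{0,-1\}$, the function
\[
\frac{s(g,0)}J=\int\!\!\int_0^1\big\|(1+g)^yg^{1-y}\,C(I-gC)^{-1}\big\|_2^2\,\dd y\,\Pi(\dd C)
\]
is real-analytic. It is not constant on any open set, since otherwise taking the Laplacian would show that almost all the holomorphic functions inside the norm are constant. So the set where it equals $1$ has $\sigma$-finite length.

Let $z\in\partial\cD\setminus\{0,1\}$. By continuity from within $\cD$, the point $g(z)$ lies in this level set or in $\mathcal S$. By~\eqref{eq:lipschitz}, $\phi$ is Lipschitz on each set $\{s(\cdot,0)\le L,\ 1/L\le|g|\le L\}$. Since $z=\phi(g(z))$, the set $\partial\cD$ has $\sigma$-finite length. By~\eqref{eq:smalldiscs}, $\mu_\Pi(\partial\cD\setminus\{0,1\})=0$. This proves~(iv) and completes the proof of Theorem~\ref{theo:limit}.

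\section{Proof of Theorem~\ref{theo:poisson}}

\subsection{The domain}
Apply Theorems~\ref{theo:convergence} and~\ref{theo:limit} with $r=1$ and $\Pi=\gamma\delta_{-1/(1+\beta)}$. Then $R=\gamma$ and $h(g,0)=\gamma/(1+\beta+g)$, which gives~(c). The unitary case is $|\beta|=|1+\beta|$, that is, $\Re\alpha=0$. A probability measure on the unit circle is determined by its analytic moments, so~(a) follows.

Let $\alpha=\alpha_1+\ii\alpha_2$ with $\alpha_1\ne0$. Up to an additive constant, $\Lambda=\gamma\log(|p+\ii q+\alpha|^2+K)$. Hence
\begin{equation}\label{eq:poissons}
h=s\,(p-\ii q+\bar\alpha),\qquad\gamma/s=|\xi+\ii\alpha_2|^2+\alpha_1^2+2\alpha_1p.
\end{equation}
Given $\xi$, the equation $s=J(\xi)$ determines $p$. The condition $K>0$ means $|p|<t$. At $p=t$ and $p=-t$, the last expression in~\eqref{eq:poissons} equals $|\xi+\alpha|^2$ and $|\xi-\bar\alpha|^2$, respectively. So the solutions of~\eqref{eq:system} correspond to the points $\xi$ described in~(b). Since $\Re\ell=ts$, the second equation in~\eqref{eq:system} becomes
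\begin{equation}\label{eq:logz}
\rho+\ii\vartheta=\ell(\xi)-s(\bar\xi+\bar\alpha),
\end{equation}
which is~\eqref{eq:zxi}. Its real part says that $\rho=-\alpha_1s$. Theorem~\ref{theo:limit}(b) now gives all of~(b) except the formula for the density.

\subsection{The density}
We have $\ell'=-s/\lambda$, and $|\lambda|<1$ by~\eqref{eq:Jineq}. Differentiating~\eqref{eq:logz} in $\rho$ or in $\vartheta$ gives $\ell'\,\partial\xi-s\,\overline{\partial\xi}=\omega$, where
\[
\omega_\rho=-\frac{\bar\xi-\ii\alpha_2}{\alpha_1},\qquad\omega_\vartheta=\ii.
\]
The solution is
\[
\partial\xi=\frac{|\lambda|^2\bar\omega-\lambda\omega}{s(1-|\lambda|^2)}.
\]
By~\eqref{eq:poissons}, $\partial_\rho p=\gamma/(2\rho^2)+\Re(\omega_\rho\partial_\rho\xi)$. Also $-\partial_\vartheta q=\Re(\omega_\vartheta\partial_\vartheta\xi)$. Therefore
\[
\partial_\rho p-\partial_\vartheta q=\frac\gamma{2\rho^2}+\frac{|\lambda|^2(|\omega_\rho|^2+|\omega_\vartheta|^2)-\Re\big(\lambda(\omega_\rho^2+\omega_\vartheta^2)\big)}{s(1-|\lambda|^2)}.
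\]
Finally,
\[
|\omega_\rho|^2+|\omega_\vartheta|^2=\frac{|\xi+\alpha|^2+|\xi-\bar\alpha|^2}{2\alpha_1^2},\qquad
\omega_\rho^2+\omega_\vartheta^2=\frac{\overline{(\xi+\alpha)(\xi-\bar\alpha)}}{\alpha_1^2},\qquad
\frac1{\alpha_1^2s}=\frac s{\rho^2}.
\]
Substituting into~\eqref{eq:densitylog} gives~\eqref{eq:poissondensity} and completes the proof of Theorem~\ref{theo:poisson}.

\end{document}
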